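# A SHORT PROOF OF CONSISTENCY FOR CURVE ALIGNMENT BY MOMENTS

Claude

*Autonomous unpublished manuscript*

Curves that are out of phase can be aligned by a penalized fit which forces their "moments" to agree. James (2007) introduced this method, and his main theorem states that it is strongly consistent. His argument, like the usual ones in nonlinear regression, has to control a sum of errors whose weights depend on the data. We give a short, self-contained proof in which no such sum appears. When the moments are treated as additional observations, the square root of the main part of the criterion is a Euclidean distance. It is then enough to rule out one fixed parameter value at a time, because the triangle inequality rules out its neighbors. We also show that the moment penalty must be of exact order $n$, as the original proof tacitly assumes.

## 1. Introduction

Functional observations often share a shape but differ in the timing of their features, and most analyses require these differences to be removed first. Landmark registration [Kneip and Gasser (1992)] does so by matching marker events, and continuous monotone registration [Ramsay and Li (1998)] by warping each curve toward a target. James (2007) combined the two ideas in one penalized least squares criterion, with "moments" of the curves in place of landmarks. His Theorem 2 states that the estimated amplitude and warping parameters converge almost surely as the number of time points grows.

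The only proof we know for this estimator is the original one. It expands the residual sum of squares at the estimate and argues that the cross term vanishes. It then converts mean square convergence of the fitted curves to uniform convergence through a shrinking partition. Finally, it recovers the parameters by a lemma on nested subsequences. The cross term is handled by a strong law for fixed weights, although the weights depend on the errors, so that step needs a further argument.

General theory suggests two ways to supply one. The first, due to Jennrich (1969), is to prove a law of large numbers that is uniform in the parameter; see also Wu (1981) and van de Geer (1987). A concise version under conditions close to ours is Theorem 3.1 of Freise, Gaffke and Schwabe (2019). It combines a uniform strong law, a uniform separation bound and a lemma of Wu. The second is the covering argument of Wald (1949), streamlined by Chafaï and Concordet (2007). This avoids a uniform law by averaging the infimum of the loss over a neighborhood. The infimum must be shown to be measurable and integrable, and its expectation must converge as the neighborhood shrinks. The observations are also taken to be identically distributed, which ours are not.

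Our purpose is to give a proof that needs none of these intermediate results. We keep Wald's finite cover, but apply it to the length of the residual vector. This length is equicontinuous in the parameter, with a modulus that does not involve the data. Hence probability and identifiability are used only at a single, nonrandom parameter value. The only limit theorems we quote from probability are the ordinary strong law and the Borel–Cantelli lemma.

Section 2 recalls the model and the estimator. Section 3 states the consistency theorem and shows why its conditions must be read as they are. Section 4 discusses the argument, and the proofs are in the Appendix.

## 2. The synchronization model

A feature function assigns to a curve $g$ a probability density $I_g$ on the time axis, for example $I_g(t)\propto|g(t)|$. The moments of $g$ are the mean and the central moments of this density. We fix finitely many feature functions and finitely many moments of each. For an amplitude function $\mathbf z(t)^T\boldsymbol\theta$, where $\mathbf z$ is a finite-dimensional basis, we collect these moments in a vector $\mathbf m(\boldsymbol\theta)$.

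There are $N$ curves, with $N$ fixed. Curve $i$ has amplitude coefficients $\boldsymbol\theta_i$ and an increasing warping function $W_{\boldsymbol\gamma_i}$ on $[0,T]$. We write $\boldsymbol\eta=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_N,\boldsymbol\theta_1,\dots,\boldsymbol\theta_N)$ and

$$F_i(\boldsymbol\eta,t)=\mathbf z(W_{\boldsymbol\gamma_i}(t))^T\boldsymbol\theta_i .$$

With $\boldsymbol\eta_0$ denoting the true parameter, the model is

$$Y_{ij}=F_i(\boldsymbol\eta_0,t_j)+\varepsilon_{ij},\qquad \mathbf m(\boldsymbol\theta_{0i})=\mathbf m_0,\qquad i\le N,\ j\le n. \tag{1}$$

The errors $\varepsilon_{ij}$, $i\le N$, $j\ge1$, are i.i.d. with mean zero and variance $\sigma^2<\infty$. The sampling times $t_j\in[0,T]$ are nonrandom and may change with $n$. The target $\mathbf m_0$ is the average of the moments of the unsynchronized curves, which James denotes by $\mu_{\bar Y}$. Under (1) it is a constant.

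The estimate $\hat{\boldsymbol\eta}_n$ is obtained by minimizing

$$Q_n=\frac1N\sum_{i=1}^N\Big\{\sum_{j=1}^n\big(Y_{ij}-F_i(\boldsymbol\eta,t_j)\big)^2+\lambda_{\mathrm{mom},n}\|\mathbf m(\boldsymbol\theta_i)-\mathbf m_0\|^2+\lambda_{\mathrm{sync},n}\|\boldsymbol\theta_i-\boldsymbol\mu_\theta\|^2+\lambda_{\mathrm W,n}P(W_{\boldsymbol\gamma_i})\Big\} \tag{2}$$

over $\boldsymbol\eta$ and $\boldsymbol\mu_\theta$. The tuning parameters are nonnegative, and $P(W)=\big(\int_0^T\{1/W'(t)-1\}\,dt\big)^2$. For James's warping functions $\log W'$ is bounded, so $P(W)$ is finite. Their particular form plays no other role below.

## 3. Asymptotic theory

### 3.1. Consistency

In our notation, the assumptions of James (2007) are as follows.

(A-1) $\mathbf m(\boldsymbol\theta)$ is continuous in $\boldsymbol\theta$, and $\mathbf z(W_{\boldsymbol\gamma}(t))$ is continuous in $\boldsymbol\gamma$ at each sampling time $t$.

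(A-2) For each $\xi>0$ there is an $r>0$ such that $|F_i(\boldsymbol\eta,t)-F_i(\boldsymbol\eta,s)|<\xi$ for all $i$ and $\boldsymbol\eta$ whenever $|t-s|<r$.

(A-3) The model is identifiable from a finite set of times $\mathbf t\subset[0,T]$. That is, $\boldsymbol\eta_0$ is the only parameter with $\mathbf m(\boldsymbol\theta_i)=\mathbf m_0$ and $F_i(\boldsymbol\eta,s)=F_i(\boldsymbol\eta_0,s)$ for all $i$ and all $s\in\mathbf t$.

(A-4) The parameter space is bounded.

The original proof relies on three conventions, which we make explicit. First, it applies the assumptions at limits of parameter values. We therefore take them to hold on the closure $K$ of the parameter space, which is compact by (A-4).

Second, it places $n/H$ sampling times in each of $H$ equal subintervals of $[0,T]$, with $H\to\infty$. We need only the weaker condition

$$\liminf_{n\to\infty}\frac1n\,\#\{j\le n:|t_j-s|<r\}>0\qquad\text{for all } s\in\mathbf t \text{ and } r>0. \tag{3}$$

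Third, in deducing its equation (10) from its equation (21), it uses "$\lambda_{\mathrm{mom},n}$ is $O(n)$" to mean exact order $n$:

$$0<\liminf_{n\to\infty}\lambda_{\mathrm{mom},n}/n\le\limsup_{n\to\infty}\lambda_{\mathrm{mom},n}/n<\infty. \tag{4}$$

**THEOREM 1** [James (2007), Theorem 2]. *Assume* (A-1)–(A-4), (3) *and* (4), *and let $\lambda_{\mathrm{sync},n}$ and $\lambda_{\mathrm W,n}$ be $o(n)$. Then $\hat{\boldsymbol\eta}_n\to\boldsymbol\eta_0$ almost surely.*

The proof does not use the finiteness of $\mathbf t$. For James's designs we may therefore take $\mathbf t=[0,T]$, so identifiability from the complete curves is enough.

In applications the target is computed from noisy curves and the minimization is inexact. The proof allows for both.

**COROLLARY 1.** *Theorem 1 remains true if $\mathbf m_0$ is replaced in* (2) *by any $\hat{\mathbf m}_n$ with $\hat{\mathbf m}_n\to\mathbf m_0$ a.s., and if the resulting criterion is minimized only to within $o(n)$ a.s.*

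### 3.2. Tuning parameters and sampling times

One might hope to read $O(n)$ as an upper bound only, or to leave the sampling times unrestricted. The next result shows that either reading makes the statement false.

**THEOREM 2.** *There is a model with $N=2$ and $T=1$ that satisfies* (A-1)–(A-4) *and has the following properties.*

(a) *Let $t_j=j/n$. Whenever $\liminf\lambda_{\mathrm{mom},n}/n=0$, there is a sequence $\lambda_{\mathrm{sync},n}=o(n)$ for which $\hat{\boldsymbol\eta}_n\not\to\boldsymbol\eta_0$, whatever the errors and $\lambda_{\mathrm W,n}$.*

(b) *Let every $t_j=0$, and let $\sigma=0$ and $\lambda_{\mathrm{sync},n}>0$. Then $\hat{\boldsymbol\eta}_n\not\to\boldsymbol\eta_0$, whatever the other tuning parameters.*

Thus, among sequences $\lambda_{\mathrm{mom},n}$ bounded by a multiple of $n$, Theorem 1 covers exactly those for which the consistency statement holds.

## 4. Discussion

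The devices in the proof are classical. Treating a quadratic penalty as extra observations is the mixed estimation idea of Theil and Goldberger (1961). The finite cover is from Wald (1949), and viewing least squares through the empirical norm is standard [van de Geer (1987)]. Lemma A.1 uses the exponential method of Chernoff (1952). It is a first moment version of the lower tail bound for nonnegative variables in Maurer (2003).

The saving comes from taking a square root before comparing nearby parameters. The difference of two residual sums of squares contains the errors and has to be bounded probabilistically. The difference of two residual vectors does not contain them. As a result we need no uniform law, no uniform separation bound, no limiting criterion and no convergence result for the fitted curves. The argument also shows what each half of (4) does. The lower bound makes a wrong moment visible in the criterion, and the upper bound keeps the residual length equicontinuous.

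## APPENDIX

### A.1. Proof of Theorem 1

We use one elementary tail bound.

**LEMMA A.1.** *Let $V\ge0$ be integrable and let $\xi>0$. There is a $\kappa>0$ with the following property. If $X_1,\dots,X_J$ are independent and $0\le X_k\le V_k$, where each $V_k$ is distributed as $V$, then*

$$\Pr\Big\{\sum_{k=1}^J(EX_k-X_k)\ge J\xi\Big\}\le e^{-\kappa J}.$$

#### A.1.1. Proof of Lemma A.1

By dominated convergence we can choose $u>0$ with $E\min(V,uV^2)\le\xi/2$. Since $e^{-x}\le1-x+\min(x,x^2)$ for $x\ge0$,

$$Ee^{-uX_k}\le1-uEX_k+u\xi/2\le\exp(-uEX_k+u\xi/2).$$

Hence $E\exp\{u\sum_k(EX_k-X_k)\}\le e^{Ju\xi/2}$, and Markov's inequality gives the result with $\kappa=u\xi/2$. ∎

#### A.1.2. Proof of the theorem

For $\boldsymbol\eta\in K$, define $R_n(\boldsymbol\eta)\ge0$ by

$$R_n(\boldsymbol\eta)^2=\frac1{nN}\sum_{i=1}^N\Big\{\sum_{j=1}^n\big(Y_{ij}-F_i(\boldsymbol\eta,t_j)\big)^2+\lambda_{\mathrm{mom},n}\|\mathbf m(\boldsymbol\theta_i)-\mathbf m_0\|^2\Big\}.$$

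*The estimate.* Compare the minimum of $Q_n/n$ with its value at $\boldsymbol\eta_0$ and any fixed $\boldsymbol\mu_\theta$. The last two penalties in (2) are nonnegative, and they are $o(n)$ at the comparison point. So (1) gives $R_n(\hat{\boldsymbol\eta}_n)^2\le(nN)^{-1}\sum_{i,j}\varepsilon_{ij}^2+o(1)$. By the strong law,

$$\limsup_{n\to\infty} R_n(\hat{\boldsymbol\eta}_n)\le\sigma\qquad\text{a.s.} \tag{5}$$

*One wrong value.* Fix $\boldsymbol\eta\ne\boldsymbol\eta_0$ in $K$ and put $h_i(t)=F_i(\boldsymbol\eta_0,t)-F_i(\boldsymbol\eta,t)$. These functions are nonrandom. By (A-2) they are continuous, so $|h_i|\le A$ for some constant $A$. We have

$$ER_n(\boldsymbol\eta)^2=\sigma^2+\frac1{nN}\sum_{i,j}h_i(t_j)^2+\frac{\lambda_{\mathrm{mom},n}}{nN}\sum_i\|\mathbf m(\boldsymbol\theta_i)-\mathbf m_0\|^2 .$$

By (A-3), either some $h_i$ is bounded away from zero near a point of $\mathbf t$, or some $\mathbf m(\boldsymbol\theta_i)\ne\mathbf m_0$. Using (3) in the first case and (4) in the second, we obtain $\liminf ER_n(\boldsymbol\eta)^2>(\sigma+2\delta)^2$ for some $\delta>0$.

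The random part of $R_n(\boldsymbol\eta)^2$ is the average of the $nN$ independent variables $(\varepsilon_{ij}+h_i(t_j))^2\le(|\varepsilon_{ij}|+A)^2$. By Lemma A.1, $\Pr\{R_n(\boldsymbol\eta)\le\sigma+2\delta\}$ therefore decays exponentially in $n$. By the Borel–Cantelli lemma,

$$R_n(\boldsymbol\eta)>\sigma+2\delta\quad\text{for all large } n,\qquad\text{a.s.} \tag{6}$$

*Its neighbors.* $R_n$ is the Euclidean length of a vector of residuals, and the data cancel when two such vectors are subtracted. Writing $C=\sup_n\lambda_{\mathrm{mom},n}/n$, the triangle inequality gives

$$|R_n(\boldsymbol\eta')-R_n(\boldsymbol\eta)|^2\le\max_i\Big\{\sup_t|F_i(\boldsymbol\eta',t)-F_i(\boldsymbol\eta,t)|^2+C\|\mathbf m(\boldsymbol\theta_i')-\mathbf m(\boldsymbol\theta_i)\|^2\Big\}, \tag{7}$$

where $t$ runs over the sampling times for all sample sizes. The right side depends on neither $n$ nor the data. It tends to zero as $\boldsymbol\eta'\to\boldsymbol\eta$. Indeed, for any $\xi>0$, (A-2) shows that the supremum of $|F_i(\boldsymbol\eta',t)-F_i(\boldsymbol\eta,t)|$ is within $2\xi$ of its maximum over a fixed finite set of sampling times. That maximum and the moment term tend to zero by (A-1).

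Hence $\boldsymbol\eta$ has a nonrandom open neighborhood $U$ in $K$ on which $R_n\ge R_n(\boldsymbol\eta)-\delta$ for every $n$. By (6), almost surely $R_n>\sigma+\delta$ throughout $U$ for all large $n$. By (5), almost surely $\hat{\boldsymbol\eta}_n$ lies in $U$ for only finitely many $n$.

For each positive integer $k$, finitely many such neighborhoods cover the compact set $\{\boldsymbol\eta\in K:\|\boldsymbol\eta-\boldsymbol\eta_0\|\ge1/k\}$. So, almost surely, for every $k$ we have $\|\hat{\boldsymbol\eta}_n-\boldsymbol\eta_0\|<1/k$ for all large $n$. ∎

### A.2. Proof of Corollary 1

The definition of the estimate was used only to obtain (5), so it suffices to check (5). Let $\tilde R_n$ be $R_n$ with $\hat{\mathbf m}_n$ in place of $\mathbf m_0$. Comparison with the true parameter gives $\tilde R_n(\hat{\boldsymbol\eta}_n)^2\le\tilde R_n(\boldsymbol\eta_0)^2+o(1)$ a.s. By the triangle inequality,

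$$\sup_K|\tilde R_n-R_n|\le\sqrt C\,\|\hat{\mathbf m}_n-\mathbf m_0\|\to0\qquad\text{a.s.}$$

Since $R_n(\boldsymbol\eta_0)\to\sigma$ a.s., (5) follows. ∎

### A.3. Proof of Theorem 2

Take amplitude functions $a_i+b_it$ and warping functions $\alpha_i+t$, with $(a_i,b_i,\alpha_i)\in[1/2,3]^2\times[-1,1]$. Then $F_i(\boldsymbol\eta,t)=a_i+b_i\alpha_i+b_it$ and $P(W)=0$. Use the first moment of $I_g(t)\propto|g(t)|$ on $[0,1]$, which is

$$m(a,b)=\frac{3a+2b}{6a+3b}.$$

Let the true values for the two curves be $(1,1,0)$ and $(2,2,0)$. Both curves are unwarped and have moment $m_0=5/9$.

Assumptions (A-1), (A-2) and (A-4) are immediate. For (A-3) take $\mathbf t=\{0,1\}$. The values at these times determine $b_i$ and $a_i+b_i\alpha_i$, and the condition $m(a_i,b_i)=5/9$ is equivalent to $a_i=b_i$. Hence all the parameters are determined.

For (a), choose a subsequence on which $\lambda_{\mathrm{mom},n}/n\to0$. Set $\lambda_{\mathrm{sync},n}=\{n(1+\lambda_{\mathrm{mom},n})\}^{1/2}$ on this subsequence and zero elsewhere. Then $\lambda_{\mathrm{sync},n}=o(n)$, and $\lambda_{\mathrm{mom},n}/\lambda_{\mathrm{sync},n}\to0$ along the subsequence.

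Suppose that $\hat{\boldsymbol\eta}_n\to\boldsymbol\eta_0$ for some realization of the errors. For large $n$ in the subsequence, $\hat{\boldsymbol\eta}_n$ is then an interior point and $\hat{\boldsymbol\mu}_\theta=(\hat{\boldsymbol\theta}_1+\hat{\boldsymbol\theta}_2)/2$. Replacing $(\hat a_1,\hat\alpha_1)$ by $(\hat a_1+u,\hat\alpha_1-u/\hat b_1)$ leaves the fitted curves unchanged. Differentiating $NQ_n$ at $u=0$ therefore gives

$$\lambda_{\mathrm{sync},n}(\hat a_1-\hat a_2)+2\lambda_{\mathrm{mom},n}\{m(\hat a_1,\hat b_1)-m_0\}\,\frac{\partial m}{\partial a}(\hat a_1,\hat b_1)=0 .$$

Both $m$ and $\partial m/\partial a$ are bounded on the parameter space, so $\hat a_1-\hat a_2\to0$ along the subsequence. This contradicts $\hat a_1-\hat a_2\to-1$.

For (b), the criterion equals zero at $(3/2,3/2,-1/3)$ and $(3/2,3/2,1/3)$, with $\boldsymbol\mu_\theta=(3/2,3/2)$. Every minimizer therefore has $Q_n=0$, which forces $\hat{\boldsymbol\theta}_1=\hat{\boldsymbol\theta}_2$. The true coefficient vectors differ, so $\hat{\boldsymbol\eta}_n\not\to\boldsymbol\eta_0$. ∎
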